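\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\rd}[1]{\langle #1\rangle}

\title{Can Search Make a Fallible Critic Unexploitable?\\
Polynomial-Time Perfect Play at Every Position of a\\ Random Game with Log-Concave Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A critic, such as a large language model, may evaluate almost every position of a game correctly and still lose to an opponent who steers toward its rare mistakes. We show that search can remove these mistakes in the classical incremental model of a random game. The model has $n$ alternating moves, a fixed number $K$ of actions, no discounting, and independent log-concave rewards of equal variance whose law depends only on the depth. Suppose that the critic's answer at a position depends only on the subgame starting there, and that it has inverse-polynomial error except with inverse-polynomial probability, for a sufficiently large polynomial. We give a search algorithm that, with probability $1-\delta$, returns the exact value and an optimal move at \emph{all} positions simultaneously, in time $\mathrm{poly}(n,\log(1/\delta))$ per position. It therefore plays perfectly even against an opponent who knows the whole tree and all of its random bits. By contrast, greedy play can be exploited when the critic errs with probability only $2^{-n^{1/5}}$. A suitable critic can also be built from samples of the reward laws, so these games can be strongly solved in polynomial time with high probability. Running times count real arithmetic operations, and their exponents depend on $K$.
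\end{abstract}

\section{Introduction}

Guo, Liu, Zhang and Wang \cite{guo} ask whether a large language model (LLM) can be turned into a dependable game player by search alone. They use the model to prune actions and to evaluate positions, and they bound the error of the resulting value estimate. Their bound assumes that the critic $\hat V$ is within $\varepsilon_0$ of the true value at \emph{every} position. It then charges $\gamma^H\varepsilon_0$ for a search of depth $H$ under discount factor $\gamma$.

This leaves their motivating question open. The assumption rules out hallucinations, and the bound does not improve with depth in undiscounted games such as chess and Go. What one can hope to verify about a critic is that it is right on \emph{most} positions. That is a weak guarantee in a game, because the opponent helps choose the positions. Adversarial policies defeat superhuman Go programs in just this way \cite{wang}. We ask whether a polynomial amount of search can turn a critic that is usually right into a player that is always right.

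We answer this question for random games with additive rewards. The tree has more than $K^n$ positions, so the failure probability at each must be exponentially small. A search with cost $\mathrm{poly}(1/\delta)$ for failure probability $\delta$ is of no use here. Repetition does not help either: the rewards and the critic's answers are fixed, so a misleading position is misleading on every visit. The dependence on $1/\delta$ has to be polylogarithmic.

Our approach avoids using the critic to choose moves. We look instead for a \emph{forking certificate}. This is a strategy that offers two good moves at several points of every line, and that the critic contradicts along only a few lines. The winning player has a small certificate except with exponentially small probability. Moreover, certificates of the two players always conflict. This deterministic fact lets us find out which player has a small certificate, wherever the critic's errors lie.

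We make three contributions.
\begin{enumerate}
\item We convert a local critic with inverse-polynomial accuracy and error rate into an estimator with error $\epsilon$ and failure probability $\delta$, at cost $\mathrm{poly}(1/\epsilon,\log(1/\delta))\log n$ (Theorem~\ref{thm:boost}). This yields exact values and optimal moves at all positions at once (Theorem~\ref{thm:perfect}).
\item We construct such a critic from samples of the reward laws, so that no external critic is needed (Corollary~\ref{cor:main}).
\item We show that a critic far better than these theorems require can be exploited when it is used greedily (Proposition~\ref{prop:greedy}).
\end{enumerate}
All results concern the random model of Assumption~\ref{asp:game} with $K$ fixed. The exponents are large and we have not optimized them. We report no experiments.

\section{Related Work}

\paragraph{LLM Agents and Exploitability}
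Guo et al.\ \cite{guo} build on the analysis of Monte-Carlo tree search by Shah, Xie and Xu \cite{shah}. Their guarantee concerns arbitrary discounted games with a uniformly accurate critic. Ours concerns random undiscounted games, and uniform accuracy is its conclusion. Wang et al.\ \cite{wang} show empirically that strong Go programs remain exploitable even when they search.

\paragraph{Random Game Trees}
A deductive proof of a minimax value inspects at least $K^{\lfloor n/2\rfloor}$ leaves \cite{knuth}. Average-case analysis has mostly concerned the base of the exponential cost when leaves are independent \cite{pearl}. The incremental model, in which a leaf's payoff is a sum of independent edge rewards, captures the correlation between neighboring positions \cite{newborn,nau}. Devroye and Kamoun \cite{devroye} study its limiting value, and Attia et al.\ \cite{attia} prove doubly exponential concentration for bounded rewards. Boige, Boumaza and Scherrer \cite{boige} report that search in this model had been analyzed only in limited settings. Martin and Stasi\'nski \cite{martin} ask when the top of a random tree determines its minimax value. Karp and Pearl \cite{karp} treat the one-player problem. We know of no earlier subexponential algorithm that is correct at all positions of the two-player model.

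\paragraph{Search Techniques}
Forking certificates are related to conspiracy numbers \cite{mcallester}, and our search resembles proof-number search \cite{allis}. Its analysis adapts the classical argument that decision-tree depth is at most the product of the two certificate complexities \cite{blum,tardos}. The pigeonhole step that avoids a small bad set also appears in \cite{attia}. Our tail bound is a tree-graph inequality in the style of \cite{aizenman}. The auxiliary critic uses shallow searches to prune deep ones, as ProbCut does \cite{buro}, together with successive elimination \cite{evendar}. Its analysis uses a two-copy recursion as in \cite{aldous}.

\section{Preliminary}

\subsection{Random Deterministic Turn-based Zero-Sum Games}

Fix $K\ge2$ and let $n\ge2$. A state is a sequence of at most $n$ actions from $[K]$, and $sa$ is the child of $s$ under action $a$. The \emph{height} of $s$ is $n-|s|$. States of height $0$ are terminal. The players alternate, and the player who takes action $a$ at $s$ receives $X(s,a)$ from the other. Values are measured for the player to move:
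\[
V(s)=0\ \text{ if $s$ is terminal},\qquad Q(s,a)=X(s,a)-V(sa),\qquad V(s)=\max_aQ(s,a).
\]
The \emph{gap} of an action is $V(s)-Q(s,a)$. The \emph{margin} of a state is the gap of its second-best action. By telescoping, the first player's payoff is the initial value, minus that player's gaps, plus the opponent's gaps. A \emph{line} is a downward path. An \emph{antichain} is a set of states none of which is an ancestor of another.

\begin{assumption}[Random rewards]\label{asp:game}
The rewards are independent and are drawn once, before play. Rewards at states of height $h$ have a log-concave density $\phi_h$ with mean $0$ and variance $1$.
\end{assumption}

This assumption is in force throughout. It covers Gaussian, uniform, exponential and logistic rewards. Centering does not affect optimal play, since it shifts all values of a given height equally. Ties have probability zero.

An algorithm \emph{expands} a state to learn its $K$ rewards and generate its children. An expansion, a critic call, a random draw and a real arithmetic operation each take one step. \emph{All constants depend only on $K$.}

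\subsection{Critics}

Each state carries an independent random seed, which can be drawn when first needed. A family of random variables $\Gamma(s)$ is \emph{local} if $\Gamma(s)$ is a function of $s$ and of the rewards and seeds in the subgame starting at $s$. Local variables at the states of an antichain are independent. For $\Gamma\ge0$ we write $\|\Gamma\|=\max_s\EE\,\Gamma(s)$.

\begin{definition}[Quality of a critic]\label{def:critic}
An \emph{$\alpha$-critic} is a local family $\hat V$ that vanishes at terminal states and satisfies
\[
\PP\bigl(|\hat V(s)-V(s)|>\alpha\bigr)\le\alpha\quad\text{for every state }s.
\]
\end{definition}

When an $\alpha$-critic fails, its answer is arbitrary and persists across calls. Its failures may depend on the whole subgame and may be strongly correlated along a line.

\section{Algorithm}

To compare $V(s)$ with a threshold $x$, set $x(s)=x$ and $x(ua)=X(u,a)-x(u)$ below $s$. The critic \emph{favors} the player to move at $u$ if $\hat V(u)>x(u)$, and otherwise it favors the other player. A state \emph{dissents} from the player whom the critic does not favor. Thus every state dissents from exactly one player.

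\begin{definition}[Forking certificate]\label{def:cert}
Given integers $R$ and $m$, a \emph{certificate} for player $P$ is a subtree $T$ rooted at $s$ with the following properties.
\begin{enumerate}
\item A non-leaf state of $T$ has all $K$ children in $T$ if the opponent moves there. It has one or two if $P$ moves there. In the case of two, it is called a \emph{fork}.
\item No terminal state of $T$ dissents from $P$.
\item Every nonterminal leaf of $T$ has at least $R$ forks above it.
\item Every antichain of states of $T$ that dissent from $P$ has size at most $m$.
\end{enumerate}
During a search, a \emph{candidate} is a subtree of generated states with the same properties, except that unexpanded leaves are exempt from property 3.
\end{definition}

\begin{algorithm}[htbp]
\caption{Forking-certificate test}\label{alg:test}
\begin{algorithmic}[1]
\REQUIRE A state $s$, a threshold $x$, a critic $\hat V$, and integers $R,m,N$.
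\STATE Generate $s$ and evaluate $\hat V(s)$.
\FOR{round $1,\dots,N+1$}
\STATE Find a smallest candidate $T$ for the player to move at $s$.
\STATE If there is none, or if $|T|>N$, return \textsc{low}.
\STATE Expand all unexpanded nonterminal leaves of $T$ and evaluate $\hat V$ at their children.
\ENDFOR
\STATE Return \textsc{high}.
\end{algorithmic}
\end{algorithm}

\paragraph{Finding a candidate.}
Line 3 is a dynamic program. Let $z(u,k,b)$ be the least size of a candidate below $u$ when $k$ more forks are required and dissenting antichains may have size $b$.
\begin{itemize}
\item If $u$ dissents, and $u$ is terminal or $b=0$, then $z=\infty$.
\item Otherwise, if $u$ is terminal or unexpanded, or if $k=0$, then $z=1$.
\item Otherwise $z=1+\min\sum_a z(ua,k',b_a)$. The minimum runs over the allowed sets of children and over budgets with $\sum_ab_a\le b$. Here $k'=k-1$ at a fork and $k'=k$ elsewhere.
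\end{itemize}
The test expands at most $N(N+1)$ states, so it takes $\mathrm{poly}(N,R,m)$ steps.

\paragraph{Estimating the value.}
Start from the interval $[-C_0n/\delta,\,C_0n/\delta]$, where $C_0$ is a constant, and test its midpoint. Keep the upper half after \textsc{high} and the lower half after \textsc{low}. Once the length is at most $\epsilon$, output the midpoint $\tilde V(s)$.

\paragraph{Playing.}
Take $\epsilon=1/(4n)$. At a state $u$, keep the actions for which $X(u,a)-\tilde V(ua)$ is within $1/(2n)$ of its maximum. Starting from the current state, grow this pruned tree to the end of the game. Back up its values and play a best action.

\section{Theory}

Our first theorem reduces the failure probability at polylogarithmic cost. The algorithm does not need to know the reward laws.

\begin{theorem}[Removing rare errors]\label{thm:boost}
There is a constant $C$ with the following property. Let $\epsilon,\delta\in(0,1/2]$ and $L=\log_2(1/\delta)/\epsilon$, and let $\hat V$ be an $\alpha$-critic with $\alpha\le L^{-C}$. For suitable $R,m,N$, the estimate $\tilde V(s)$ takes at most $L^C\log_2 n$ steps and satisfies
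\[
\PP\bigl(|\tilde V(s)-V(s)|>\epsilon\bigr)\le\delta\quad\text{for every state }s.
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{sec:boost}.
\end{proof}

Small certificates exist for the following reason. A player who leads by $g$ can afford a fork whenever the margin is at most $g/2$, which happens about once in $1/g$ moves. Each fork costs a constant fraction of the lead. Each deviation by the opponent adds a branch, but it also increases the lead and so brings the next fork closer. The expected size of the resulting tree is $2^{O(R)}g^{-O(1)}$. We need only $m=O(\log(1/\delta))$ and $R=\log_2m+O(1)$.

\begin{theorem}[Perfect play at every position]\label{thm:perfect}
There is a constant $C$ with the following property. Let $\delta\in(0,1/2]$ and $L=n\log_2(1/\delta)$, and let $\hat V$ be an $\alpha$-critic with $\alpha\le L^{-C}$. With probability at least $1-\delta$ over the rewards and seeds, the following holds simultaneously for every nonterminal state $s$: the playing procedure returns $V(s)$ and an optimal action within $L^C$ steps.
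\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{sec:perfect}.
\end{proof}

On this event no opponent can induce a mistake or a long computation, even with full knowledge of the rewards and seeds. The next proposition supplies a critic when none is given.

\begin{proposition}[A critic from search]\label{prop:critic}
Let $\alpha,\delta\in(0,1/2]$, and suppose that we can sample from each $\phi_h$. In $\mathrm{poly}(n,1/\alpha,\log(1/\delta))$ steps, without inspecting the game, we can compute tables that with probability at least $1-\delta$ define an $\alpha$-critic. One evaluation of this critic takes $\mathrm{poly}(1/\alpha)$ steps and table lookups.
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{sec:critic}.
\end{proof}

Applying the last two results with $\delta/2$ gives the following.

\begin{corollary}[Strong solution]\label{cor:main}
Given samples from the reward laws, there is an algorithm that takes $\mathrm{poly}(n,\log(1/\delta))$ steps for preprocessing and for each position. With probability at least $1-\delta$, it returns the exact value and an optimal action at every nonterminal position.
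\end{corollary}

Finally, accuracy on nearly all positions does not by itself give a safe policy. The \emph{greedy} player takes an action that maximizes $X(s,a)-\hat V(sa)$.

\begin{proposition}[Greedy play is exploitable]\label{prop:greedy}
Let $\hat V=V$, except that each nonterminal state independently has $\hat V=+\infty$ with probability $2^{-n^{1/5}}$. Let the first player be greedy. With probability tending to $1$ as $n\to\infty$, this player obtains exactly the value of the game against a minimax opponent, while some other opponent holds it to at least $1/(8K^2)$ below that value.
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{sec:greedy}.
\end{proof}

For large $n$, this same critic satisfies the hypothesis of Theorem~\ref{thm:perfect} with $\delta=2^{-n}$.

\section{Conclusion}

In random games with independent log-concave rewards, polynomial search turns a sufficiently accurate local critic into a player with no exploitable position. The test itself is valid in every game tree. Randomness is used to show that the certificates and the final pruned tree are small.

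Two limitations matter for applications to LLMs. The required error rate is a high power of $1/n$. Also, locality excludes a misconception shared across unrelated branches. It remains open whether search can correct errors of that kind.

\begin{thebibliography}{99}\small
\bibitem{aizenman} M. Aizenman and C. Newman. Tree graph inequalities and critical behavior in percolation models. \emph{J. Stat. Phys.}, 1984.
\bibitem{aldous} D. Aldous and A. Bandyopadhyay. A survey of max-type recursive distributional equations. \emph{Ann. Appl. Probab.}, 2005.
\bibitem{allis} L. V. Allis, M. van der Meulen and H. J. van den Herik. Proof-number search. \emph{Artif. Intell.}, 1994.
\bibitem{attia} L. Attia, L. Lichev, D. Mitsche, R. Saona and B. Ziliotto. Zero-sum random games on directed graphs. arXiv:2401.16252.
\bibitem{blum} M. Blum and R. Impagliazzo. Generic oracles and oracle classes. \emph{FOCS}, 1987.
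\bibitem{bobkov} S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.}, 1999.
\bibitem{boige} R. Boige, A. Boumaza and B. Scherrer. AlphaBeta is not as good as you think. arXiv:2506.21996.
\bibitem{buro} M. Buro. ProbCut: an effective selective extension of the alpha-beta algorithm. \emph{ICCA Journal}, 1995.
\bibitem{devroye} L. Devroye and O. Kamoun. Random minimax game trees. In \emph{Random Discrete Structures}, 1996.
\bibitem{evendar} E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 2006.
\bibitem{guo} H. Guo, Z. Liu, Y. Zhang and Z. Wang. Can large language models play games? A case study of a self-play approach. arXiv:2403.05632.
\bibitem{karp} R. Karp and J. Pearl. Searching for an optimal path in a tree with random costs. \emph{Artif. Intell.}, 1983.
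\bibitem{knuth} D. Knuth and R. Moore. An analysis of alpha-beta pruning. \emph{Artif. Intell.}, 1975.
\bibitem{lovasz} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Struct. Algorithms}, 2007.
\bibitem{martin} J. Martin and R. Stasi\'nski. Minimax functions on Galton--Watson trees. arXiv:1806.07838.
\bibitem{massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 1990.
\bibitem{mcallester} D. McAllester. Conspiracy numbers for min-max search. \emph{Artif. Intell.}, 1988.
\bibitem{nau} D. Nau. An investigation of the causes of pathology in games. \emph{Artif. Intell.}, 1982.
\bibitem{newborn} M. Newborn. The efficiency of the alpha-beta search on trees with branch-dependent terminal node scores. \emph{Artif. Intell.}, 1977.
\bibitem{pearl} J. Pearl. Asymptotic properties of minimax trees and game-searching procedures. \emph{Artif. Intell.}, 1980.
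\bibitem{prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math.}, 1973.
\bibitem{shah} D. Shah, Q. Xie and Z. Xu. Non-asymptotic analysis of Monte Carlo tree search. \emph{SIGMETRICS}, 2020.
\bibitem{tardos} G. Tardos. Query complexity, or why is it difficult to separate $NP^A\cap coNP^A$ from $P^A$ by random oracles $A$? \emph{Combinatorica}, 1989.
\bibitem{villani} C. Villani. \emph{Topics in Optimal Transportation}. AMS, 2003.
\bibitem{wang} T. Wang, A. Gleave, T. Tseng et al. Adversarial policies beat superhuman Go AIs. \emph{ICML}, 2023.
\end{thebibliography}

\appendix

\section{Optimal Line Analysis}\label{sec:lines}

Write $V_h$ for the value of a state of height $h$, and $F_h$ for its distribution function. For $h\ge1$, let $Z_h$ and $z_h$ be the distribution function and density of $Q(s,a)$ at height $h$. Then $F_h=Z_h^K$ has density $f_h=KZ_h^{K-1}z_h$. Facts (F1)--(F5) are collected in Appendix~\ref{sec:aux}. By (F1) and induction, $z_h$ and $f_h$ are log-concave. By (F2), $\phi_h\le1$.

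\subsection{Fluctuations of the Value}

\begin{lemma}\label{lma:tight}
There is a constant $\sigma$ that bounds the standard deviations of $V(s)$ and $Q(s,a)$ at all heights. Moreover, $|\EE V_h+\EE V_{h-1}|\le K\sigma$.
\end{lemma}
\begin{proof}
Take $\Psi$ and $p^*$ from (F3). Let $\omega(p)=\min\{p/p^*,(1-p)/(1-p^*)\}$, and for a random variable $Y$ put $D(Y)=\int\omega(F_Y(x))\,dx$. If $\ell$ is the Lipschitz constant of $\omega$, then $|D(Y)-D(Y')|\le\ell\,\EE|Y-Y'|$. In particular, $D(Y)\le\ell\,\mathrm{sd}(Y)$.

Let $Y$ be log-concave. By (F2), the interval on which $F_Y\in[p^*/4,p^*/2]$ has length at least $p^*\mathrm{sd}(Y)/4$. Hence $D(Y)\ge p^*\mathrm{sd}(Y)/16$. The function $\omega-\omega\circ\Psi$ is nonnegative, and it is bounded away from zero on $[p^*/4,p^*/2]$. For independent copies $Y_{ab}$ of $Y$, the variable $\max_a\min_bY_{ab}$ has distribution function $\Psi(F_Y)$. Therefore $D(\max_a\min_bY_{ab})\le(1-c)D(Y)$ for a constant $c>0$.

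Since $V(s)=\max_a\min_b\{X(s,a)-X(sa,b)+V(sab)\}$, we get
\[
D(V_{h+2})\le(1-c)D(V_h)+\ell(K+K^2).
\]
As $D(V_0)=0$ and $D(V_1)\le\ell K$, the standard deviations of the $V_h$ are bounded. So are those of $Q$. Finally, $\EE V_h+\EE V_{h-1}=\EE\max_aQ(s,a)-\EE Q(s,1)\in[0,K\sigma]$.
\end{proof}

\begin{lemma}\label{lma:spread}
For each $y>0$ there are $\eta_0>0$ and $h_0$, depending only on $y$ and $K$, such that $\PP(V_h>\EE V_h+y)\ge\eta_0$ for all $h\ge h_0$.
\end{lemma}
\begin{proof}
Let $\beta=1/(128K^4)$, choose an integer $k$ with $\beta k/2>y+2\sigma$, and let $h\ge2k$. Consider the rewards $X$ on the moves of the player who starts, within the first $2k$ moves. Let $x^+$ be the $(1-\beta)$-quantile of $X$. Using the quantile coupling, replace each such $X$ by a variable $X'\ge\max(X,x^+)$ with the law of $X$ conditioned on $X>x^+$. Then $X'\ge X+\beta$ except with probability $2\beta$.

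The probability that some line of length $2k$ has at least $k/2$ exceptions is at most $K^{2k}2^k(2\beta)^{k/2}\le1/4$. Otherwise the value rises by at least $\beta k/2$. By Chebyshev's inequality, the new value thus exceeds $\EE V_h+y$ with probability at least $1/2$. Its law is that of $V_h$ conditioned on an event of probability at least $\beta^{K^{2k}}$. We may take $\eta_0=\beta^{K^{2k}}/2$.
\end{proof}

\subsection{Transfer Operators}

For $t\ge0$ and a finite measure $\mu$ on $\mathbb R$, define the density
\[
(\cL_h^t\mu)(w)=KZ_h(w-t)^{K-1}\int\phi_h(w+v)\,\mu(dv),\qquad \cL_h=\cL_h^0.
\]
Suppose a child has value $v$. Then $\cL_h^t\delta_v/K$ is the law of its parent's value, restricted to the event that this child is optimal and the margin exceeds $t$. Operator norms are taken in total variation. We have $\|\cL_h^t\|\le K$ and $\cL_{h+1}f_h=f_{h+1}$.

\begin{lemma}\label{lma:operator}
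There are constants $C_1,C_2\ge1$ and $c_2>0$ such that
\[
\|\cL_{h+d}\cdots\cL_{h+1}\|\le C_1,\qquad
\|\cL_{h+d}^{t_d}\cdots\cL_{h+1}^{t_1}\|\le C_2e^{-c_2td}
\]
whenever $t\in[0,1]$ and the $t_i$ alternate between $0$ and $t$, starting with either.
\end{lemma}
\begin{proof}
Let $I_h=\{w:\eta\le Z_h(w)\le1-\eta\}$. We first show that for every $\theta>0$ there are $\eta>0$ and $h_0\ge1$ with
\begin{equation}\label{eq:tail}
\|\cL_{h+1}\mathbf 1_{I_h^c}\cL_h\|\le\theta\qquad(h\ge h_0).
\end{equation}
The region $Z_h<\eta$ contributes at most $K^2\eta$. If $Z_h(w)>1-\eta$, then $\PP(V_h>w)<K\eta$. When $K\eta\le\eta_0$, Lemma~\ref{lma:spread} then gives $w>\EE V_h+y$. With independent rewards $X,X'$, Chebyshev's inequality yields
\[
\|\cL_{h+1}\delta_w\|\le K\,\PP(X-w\ge X'-V_h)\le K(\sigma^2+2)/y^2.
\]
So this region contributes at most $K^2(\sigma^2+2)/y^2$. Taking $y$ large and then $\eta$ small proves \eqref{eq:tail}.

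\emph{First bound.} Take $\theta=1/2$ and put $c_\eta=\eta/(\sqrt3\sigma)$. By (F2), $z_h\ge c_\eta$ on $I_h$. Hence $\mathbf 1_{I_h}\cL_h\delta_v\le f_h/c_\eta$ for every $v$. The later operators preserve the mass of $f_h$. Fix a top height $H$ and let $a_h=\|\cL_H\cdots\cL_{h+1}\|$. Splitting the output of $\cL_{h+1}$ along $I_{h+1}$ gives
\[
a_h\le1/c_\eta+a_{h+2}/2\qquad(h_0\le h\le H-2).
\]
Also $a_H=1$ and $a_h\le Ka_{h+1}$ for all $h$. These inequalities bound $a_h$ by a constant $C_1$.

\emph{Second bound.} Let $t>0$, and now take $\eta,h_0$ for $\theta=1/(8C_1^2)$. By (F2), $(\log Z_h)'\ge c_\eta$ wherever $0<Z_h\le1-\eta$. Thus $Z_h(w-t)\le e^{-c_\eta t}Z_h(w)$ for $w\in I_h$.

The product $\cL_{h+d}\cdots\cL_{h+1}\delta_v$ defines a measure on sequences $(w_1,\dots,w_d)$ of total mass at most $C_1$. Let $J$ consist of the indices $i<d$ with $t_i=t$ and $h+i\ge h_0$, so that $|J|\ge(d-h_0)/2-2$. For $i\in J$, the sequences with $w_i\notin I_{h+i}$ have mass at most $C_1^2\theta=1/8$. Those for which this happens at more than half of $J$ therefore have mass at most $1/4$.

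Passing to the operators $\cL^{t_i}$ increases no weight. It multiplies the weight of every other sequence by at most $e^{-c_\eta t|J|/2}$. So any $\lceil M_0/t\rceil$ consecutive factors have norm at most $1/2$, for a large constant $M_0$. Cut the product into such blocks and bound the remainder by $C_1$.
\end{proof}

\begin{lemma}\label{lma:lines}
Let $\Gamma\ge0$ be local, and consider the states $u$ at distance $d$ below a state $s$.
\begin{enumerate}
\item[(a)] The expected sum of $\Gamma(u)$ over those $u$ whose line has all gaps at most $\Delta$ is at most $C_1e^{C_1K\Delta d}\|\Gamma\|$.
\item[(b)] Fix a player and $t\in[0,1]$. Consider those $u$ whose line has all gaps zero and has margin above $t$ at each move of that player. The expected sum of $\Gamma(u)$ over them is at most $C_2e^{-c_2td}\|\Gamma\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
The conditions on the line depend on the subgame at $u$ only through $V(u)$. Let $\mu(dv)$ be the average of $\EE[\Gamma(u);V(u)\in dv]$ over the $K^d$ states $u$. Its mass is at most $\|\Gamma\|$. The rewards and side subgames along a line are independent. So the expectation in (b) is the mass of an alternating product from Lemma~\ref{lma:operator} applied to $\mu$.

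In (a), each factor is $\cL_h+\mathcal R_h$, where $\mathcal R_h$ accounts for a gap in $(0,\Delta]$. Since $\phi_h\le1$, we have $\|\mathcal R_h\|\le K\Delta$. Expanding the product bounds its norm by $\sum_i\binom di(K\Delta)^iC_1^{i+1}\le C_1e^{C_1K\Delta d}$.
\end{proof}

\section{Certificate Analysis}

\subsection{Correctness of the Test}

The next lemma holds for every game and every critic.

\begin{lemma}\label{lma:test}
Let $2^R>2m$. If the player to move at $s$ has a certificate of size at most $N$, Algorithm~\ref{alg:test} returns \textsc{high}. If the other player has one, it returns \textsc{low}.
\end{lemma}
\begin{proof}
The generated part of a certificate is a candidate. This proves the first claim.

Now let $T'$ be a certificate for the other player, and let $T$ be the candidate in some round. For $u\in T\cap T'$, take the largest size of a dissenting antichain of $T$ at or below $u$, and the same quantity for $T'$. Call their sum $b(u)$. Then $b(s)\le2m$, and $b(u)$ is at least the sum of $b$ over the children of $u$ in $T\cap T'$. Also $b(u)\ge1$, because $u$ dissents from one of the players.

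Walk down from $s$ as long as the current state is a leaf of neither tree. The tree of the player to move contains one or two children, and the other tree contains all of them. If there are two, take the one with smaller $b$. Each fork of either tree halves $b$, so the walk passes fewer than $R$ forks.

The final state is not terminal, by property 2. It is not a leaf of $T'$, by property 3. It is therefore a leaf of $T$ with fewer than $R$ forks above it, and so it is unexpanded. Thus every completed round expands a new state of $T'$. If $|T'|\le N$, the algorithm cannot complete $N+1$ rounds.
\end{proof}

\subsection{From Expected Size to Exponential Tails}

A \emph{selection rule} has a finite set $\Sigma$ of labels. Given the label of a state $u$ and the vector $Q(u,\cdot)$, it selects some children of $u$ and labels them. Let $S(u,\lambda)$ be the tree obtained by starting at $u$ with label $\lambda$. The rule has \emph{weight} at most $W$ if
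\[
\EE\sum_{v\in S(u,\lambda)}\Gamma(v)\le W\|\Gamma\|\qquad\text{for all }u,\lambda\text{ and all local }\Gamma\ge0.
\]

\begin{lemma}\label{lma:anti}
Let a rule have weight at most $W$. Let $\Lambda\ge|\Sigma|W$ be an integer, and put $\alpha_0=1/(8K^2\Lambda^2)$. Fix $s$, $\lambda$ and an integer $p\ge1$.
\begin{enumerate}
\item[(a)] Suppose states are marked by local events of probability at most $\alpha_0$. Then $S(s,\lambda)$ contains an antichain of $p$ marked states with probability at most $2^{-p}$.
\item[(b)] The tree $S(s,\lambda)$ has at least $4p/\alpha_0$ leaves with probability at most $2^{1-p}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Omega_p(u)$ be the local event that $S(u,\lambda)$ contains an antichain of $p$ marked states for some $\lambda$. Put $q_p=\max_u\PP(\Omega_p(u))$ and $q_0=1$. The weight bound gives $q_1\le\Lambda\alpha_0$.

Let $p\ge2$. The lowest common ancestor $v$ of such an antichain lies in the selected tree. The antichain splits among the children of $v$ as $p=p_1+\dots+p_K$, with at least two parts nonzero. Then all the events $\Omega_{p_a}(va)$ occur. They are independent, and their intersection is local at $v$. The weight bound gives
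\[
q_p\le\Lambda\sum_{p_1,\dots,p_K}\ \prod_aq_{p_a},
\]
where the sum runs over such splittings.

Let $y_P=\sum_{p=1}^P2^pq_p$. It follows that
\[
y_P\le\Lambda\bigl[2\alpha_0+(1+y_{P-1})^K-1-Ky_{P-1}\bigr].
\]
We have $(1+y)^K-1-Ky\le K^2y^2$ for $0\le Ky\le1$. Induction then gives $y_P\le1/(2K^2\Lambda)$, which proves (a).

For (b), mark states independently with probability $\alpha_0$, using the seeds. The selected tree does not depend on these marks. If it has at least $4p/\alpha_0$ leaves, Chebyshev's inequality shows that at least $p$ of them are marked with probability at least $1/2$. Now apply (a).
\end{proof}

\subsection{A Selection Rule with Many Forks}

By Lemma~\ref{lma:lines}(b), optimal lines without a small margin are short. Choose a constant $C_3\ge1$ with $\sum_{d\ge0}C_2e^{-c_2\min(g/2,1)d}\le C_3/\min(g,1)$ for all $g>0$. Set
\[
g_0=4K^2\bigl(3+(K+2)\sigma\bigr),\qquad \nu=1+2eKC_3g_0.
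\]
The \emph{scales} are the numbers $g_0(1+1/\nu)^{-i}$ for integers $i\ge0$. Write $\rd y$ for the largest scale that is at most $y$. For $0<y\le g_0$ we have $\rd y\ge y/2$ and $\rd y^{-\nu}\le e\,y^{-\nu}$.

Fix one player, called the \emph{prover}. A label is a pair $(g,k)$, where $g$ is a scale and $k$ is the number of forks still needed. At terminal states, and when $k=0$, nothing is selected. Otherwise the rule is as follows.
\begin{itemize}
\item If the opponent moves, select all children. A child whose action has gap $y$ gets the label $(\rd{g+y},k)$.
\item If the prover moves and the margin exceeds $g/2$, select the best child, with label $(g,k)$.
\item If the prover moves and the margin is at most $g/2$, select the two best children, both with label $(\rd{g/2},k-1)$.
\end{itemize}
Write $\Gamma_{g,k}(u)$ for the sum of $\Gamma$ over $S(u,(g,k))$. This is again a local family. Let $W(g,k)$ be the supremum of $\|\Gamma_{g,k}\|$ over local $\Gamma\ge0$ with $\|\Gamma\|\le1$. It lies between $1$ and the number of states.

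\begin{lemma}\label{lma:weight}
There is a constant $D$ such that $W(g,k)\le D^k(g_0/g)^\nu$.
\end{lemma}
\begin{proof}
We have $W(g,0)=1$. Let $k\ge1$, assume the bound for $k-1$, and let $\|\Gamma\|\le1$.

\emph{The largest scale.} Put $W'=4^\nu D^{k-1}$, which bounds $W(\rd{g_0/2},k-1)$. Let the prover move at $s$, with label $(g_0,k)$. If $s$ is not a fork, a grandchild $sab$ is selected only if $a$ is optimal with margin above $g_0/2$. For fixed $a'\ne a$ and $b'\ne b$, this implies
\[
X(s,a)-X(sa,b')-X(s,a')+V(sab')+V(sa')>g_0/2.
\]
The left side is independent of the subgame at $sab$. By Lemma~\ref{lma:tight}, its expected absolute value is at most $3+(K+2)\sigma$. So the inequality has probability at most $1/(2K^2)$.

Let $w$ be the maximum of $\EE\,\Gamma_{g_0,k}(s)$ over states where the prover moves. Counting $s$, its children, the subtrees after a fork, and the grandchildren gives
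\[
w\le1+K+KW'+w/2.
\]
Hence $w\le6KW'$. At the opponent's states the expectation is at most $1+Kw$. Therefore
\begin{equation}\label{eq:top}
W(g_0,k)\le7K^24^\nu D^{k-1}.
\end{equation}

\emph{Smaller scales.} Let $g<g_0$. The \emph{trunk} is the optimal line from $s$ up to and including the first fork or terminal state. All its states have label $(g,k)$. By Lemma~\ref{lma:lines}(b), the expected sum of any local $\Gamma'\ge0$ over the trunk is at most $(C_3g_0/g)\|\Gamma'\|$.

Let $\Gamma'(u)$ be $\Gamma(u)$ plus the sum of $\Gamma$ over the selected subtrees that leave the trunk at $u$, computed as if $u$ had label $(g,k)$. This family is local, and $\Gamma_{g,k}(s)$ is its sum over the trunk.

To bound $\EE\,\Gamma'(u)$, condition on the subgames at the children of $u$. The rewards at $u$ remain independent, with densities at most $1$. So each gap has density at most $1$ on $(0,\infty)$, and a fork has probability at most $K^2g$. Consequently
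\[
W(g,k)\le\frac{C_3g_0}{g}\Bigl[1+K\int_0^{g_0-g}W(\rd{g+y},k)\,dy+KW(g_0,k)+K^3g\,W(\rd{g/2},k-1)\Bigr].
\]
Let $\bar W=\sup_gW(g,k)(g/g_0)^\nu$, which is finite. The integral is at most $e\bar W(g_0/g)^\nu g/(\nu-1)$. By the choice of $\nu$, inequality \eqref{eq:top} and the induction hypothesis,
\[
W(g,k)(g/g_0)^\nu\le\bar W/2+9C_3g_0K^34^\nu D^{k-1}.
\]
By \eqref{eq:top}, this also holds at $g=g_0$. Taking the supremum proves the lemma with $D=18C_3g_0K^34^\nu$.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:boost}}\label{sec:boost}

Set
\[
m=\lceil\log_2(8/\delta)\rceil,\qquad R=\lfloor\log_2m\rfloor+2,\qquad g_{\min}=\epsilon\,4^{-R-1}.
\]
Then $2^R>2m$. Let $\Sigma$ consist of the labels $(g,k)$ with $0\le k\le R$ and $g\ge4^kg_{\min}$. This set is closed under the rule and contains $(\rd{\epsilon/2},R)$. Put
\[
\Lambda=\bigl\lceil|\Sigma|D^R(g_0/g_{\min})^\nu\bigr\rceil,\qquad \alpha_0=\frac1{8K^2\Lambda^2},\qquad N=\frac{16m}{\alpha_0}.
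\]
Since $2^R\le4m$, both $1/\alpha_0$ and $N$ are $L^{O(1)}$. For $C$ large we have $\alpha\le\alpha_0<g_{\min}$.

Mark the states where $|\hat V-V|>\alpha$. For each player $P$, let $S_P$ be the tree selected from $s$ with prover $P$ and label $(\rd{\epsilon/2},R)$. Apply Lemmas~\ref{lma:anti} and~\ref{lma:weight}. Except with probability $6\cdot2^{-m}\le3\delta/4$, both trees have fewer than $N/4$ leaves and neither has a marked antichain of size $m$. Assume this event, which does not involve the threshold $x$.

Each non-leaf state of the opponent has at least two children, so there are fewer such states than leaves. Each non-leaf state of the prover has a child that is such a state or a leaf. Hence $|S_P|\le N$.

Given $x$, define the \emph{lead} of $P$ at $u$ as $V(u)-x(u)$ if $P$ moves at $u$, and as $x(u)-V(u)$ otherwise. A move by $P$ lowers the lead by its gap, and a move by the opponent raises it by its gap. Suppose that the lead at $s$ is at least $\epsilon/2$. By induction, the lead at each state of $S_P$ is at least the scale in its label. It thus exceeds $\alpha$. So only marked states of $S_P$ can dissent from $P$, and terminal states are never marked. Each nonterminal leaf has $R$ forks above it. Thus $S_P$ is a certificate for $P$.

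By Lemma~\ref{lma:test}, the test returns \textsc{high} for every $x\le V(s)-\epsilon/2$ and \textsc{low} for every $x\ge V(s)+\epsilon/2$.

Lemma~\ref{lma:tight} gives $\EE|V(s)|\le2K\sigma n$. With $C_0=8K\sigma$, the initial interval contains $V(s)$ except with probability $\delta/4$. The value then stays within $\epsilon/2$ of the current interval throughout the bisection, so $|\tilde V(s)-V(s)|\le\epsilon$. There are $O(\log(n/(\epsilon\delta)))$ tests, each of $L^{O(1)}$ steps. \qed

\subsection{Proof of Theorem~\ref{thm:perfect}}\label{sec:perfect}

There are fewer than $K^{n+1}$ states. Apply Theorem~\ref{thm:boost} with $\epsilon=1/(4n)$ and failure probability $\delta/(2K^{n+1})$. With probability at least $1-\delta/2$, we have $|\tilde V-V|\le1/(4n)$ everywhere.

On this event the playing procedure keeps every optimal action, so its backed-up values are exact. It keeps only actions with gap at most $1/n$.

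Consider the rule with one label that selects all actions with gap at most $1/n$. By Lemma~\ref{lma:lines}(a), its weight is at most $C_1e^{C_1K}(n+1)$. Apply Lemma~\ref{lma:anti}(b) with $p=\lceil\log_2(4K^{n+1}/\delta)\rceil$ and take a union bound. With probability at least $1-\delta/2$, the tree selected from every state has $O(n^2p)$ leaves, and hence $O(n^3p)$ states. Each of these requires $K$ estimates of $L^{O(1)}$ steps. \qed

\section{Critic Analysis}\label{sec:critic}

For an estimate $Y$ of the value $V$ at a given state, write $\cE_t(Y)=\EE(|Y-V|-t)_+$. We write $d_1$ for the Wasserstein distance between the laws of two variables.

\subsection{Search Damps Calibrated Errors}

\begin{lemma}\label{lma:damp}
Let $Y$ be a local estimate at height $h$. Suppose that the pairs $(V,Y)$ are identically distributed across states and that $Y$ has law $F_h$. Let $Y^*$ be the full-width backup of $Y$ through $d$ levels. Then $Y^*$ has law $F_{h+d}$, and $\cE_t(Y^*)\le C_2e^{-c_2td}\cE_t(Y)$ for $t\in[0,1]$.
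\end{lemma}
\begin{proof}
The backup $Y_i$ at height $i$ has law $F_i$ by induction. Define
\[
u_i(x)=\PP(V_i\le x,\,Y_i>x+t)+\PP(Y_i\le x,\,V_i>x+t),
\]
so that $\int u_i=\cE_t(Y_i)$. In the first event, all actions have $Q\le x$. In addition, for some action the child satisfies $Y_{i-1}<v$ and $V_{i-1}\ge v+t$, where $v=X-x-t$. The second event is symmetric. A union bound gives
\[
u_i(x)\le KZ_i(x)^{K-1}\int\phi_i(x+t+v)\,u_{i-1}(v)\,dv.
\]
With $\tilde u_i=u_i(\cdot-t)$, this says both $\tilde u_i\le\cL_i^tu_{i-1}$ and $u_i\le\cL_i\tilde u_{i-1}$. Use the two forms alternately and apply Lemma~\ref{lma:operator}.
\end{proof}

\subsection{Construction}

Let $\zeta(u)$ be a uniform variable taken from the seed at $u$. Let $U$ be an estimate at height $h\ge1$ that does not use this seed. When $U=y$, its \emph{rank} is $\PP(U<y)+\zeta\,\PP(U=y)$, and the rank is uniformly distributed. The \emph{calibration} of $U$ is $F_h^{-1}(\text{rank})$. It has law $F_h$ and is quantile-coupled with $U$. A \emph{table} for $U$ is a function of $(U,\zeta)$ within $L^1$ distance $w$ of the calibration. For now we take the tables as given.

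Let $\epsilon_j=2^{-j}$. The integers $M,r,B,A$ are fixed below. We define estimates $U_{j,k}(s)$, all equal to zero at terminal states. Searches stop early at terminal states and use the value zero there.

Let $U_{0,0}=0$. For $k\ge1$, let $U_{0,k}$ be the full-width backup, from depth $Mk$, of the table applied to $U_{0,0}$. For $j\ge1$, first compute the \emph{anchor} $c=U_{j-1,k+r}(s)$. If $k=0$, return $c$. Otherwise proceed as follows.
\begin{enumerate}
\item Grow a pruned tree to depth $M2^j$. At a state $u$, run stages $i=0,\dots,j-1$, stopping when one action remains. In stage $i$, compute $X(u,a)-U_{i,k+r(j-i)}(ua)$ for the remaining actions. Discard those more than $24\epsilon_i$ below the largest.
\item At each leaf, compute $U_{j,k-1}$ and apply its table. Back these values up through the pruned tree.
\item Clip the result to $[c-3\epsilon_j,\,c+3\epsilon_j]$. If steps 1 and 2 would use more than $6A^j(2B)^k$ expansions, including those of recursive calls, abort them and return $c$.
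\end{enumerate}
The recursion decreases $(j,k)$ lexicographically and never increases $k+rj$. Each $U_{j,k}(s)$ and its cost are local and use seeds only strictly below $s$. Their joint law with $V(s)$ depends only on the height.

Choose the constants in the following order.
\begin{itemize}
\item Choose $M$ with $C_2e^{-c_2M}\max(32,4\sigma)\le1$, and put $G=C_1e^{56C_1KM}$.
\item Choose $r\ge2$ so that $\rho=2^{-r}$ satisfies $768K^3GM\rho\le1/24$ and $(65G+8)\rho\le1$.
\item Choose $B\ge\max(4G,K^M)$, and then $A\ge4GM(2+192K^3B^r)$.
\end{itemize}

\begin{lemma}\label{lma:induct}
Let $(j,k)\ne(0,0)$. Suppose that $w\le\min\{2^{-j'-k'-r},(2K^M)^{-k'}\}$ for all indices $(j',k')$ in the recursion. At every height,
\[
\text{\rm(i) }\ \cE_{\epsilon_j}(U_{j,k})\le4\epsilon_j2^{-k},\qquad
\text{\rm(ii) }\ \text{the expected number of expansions is at most }A^jB^k.
\]
If $j\ge1$, then also
\[
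\text{\rm(iii) }\ \cE_{5\epsilon_j}(U_{j,k})\le8\epsilon_j2^{-k}\rho,\qquad
\text{\rm(iv) }\ d_1(U_{j,k},V)\le4\epsilon_j2^{-k}.
\]
\end{lemma}
\begin{proof}
Let $j=0$. With exact calibration, Lemma~\ref{lma:damp} gives $\cE_1\le2\sigma C_2e^{-c_2Mk}\le2^{-k}$. The tables add at most $K^{Mk}w\le2^{-k}$. The cost is at most $K^{Mk}$.

Now let $j\ge1$, and write $\epsilon=\epsilon_j$ and $\tau=2^{-k}$. By induction, the anchor satisfies $\cE_{2\epsilon}(c)\le8\epsilon\tau\rho$ and has expected cost at most $A^jB^k/4$. This gives (iii). If $k=0$, then $\EE|c-V|\le4\epsilon$, which gives the other claims. Assume $k\ge1$.

\emph{Pruning.} A state \emph{errs} if an estimate requested there at some stage $i$ is off by more than $2\epsilon_i$. At a state that does not err, all actions with gap at most $40\epsilon$ survive, and all survivors have gap at most $56\epsilon$.

Stage $i\ge1$ is reached only if two estimates from stage $i-1$ are within $48\epsilon_i$ of each other. Given the subgames at the children, this has probability at most $48K^2\epsilon_i$. The same bound is trivial for $i=0$. By induction and Markov's inequality, a state errs with probability at most
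\[
48K^3\sum_{i<j}\epsilon_i\cdot4\tau\rho^{j-i}\le768K^3\epsilon\tau\rho.
\]
In the same way, the expected cost of pruning at one state is at most
\[
1+48K^3\sum_{i<j}\epsilon_iA^iB^{k+r(j-i)}\le1+192K^3\epsilon A^{j-1}B^{k+r}.
\]

Call a state within depth $M/\epsilon$ of $s$ \emph{near} if its line has all gaps at most $56\epsilon$. By Lemma~\ref{lma:lines}(a), summing a local family over the near states at one depth costs a factor of at most $G$. So the probability that a near state above the last level errs is at most $\tau/24$.

If none errs, the search stays among near states. Its cost is then bounded by a variable whose mean is at most
\[
G\bigl[M2^j+192K^3MA^{j-1}B^{k+r}+A^jB^{k-1}\bigr]\le A^jB^k/2.
\]
If one errs, the cost is at most the limit $6A^jB^k/\tau$, which contributes at most $A^jB^k/4$ in expectation. Adding the anchor proves (ii). Say that the search \emph{fails} if such a state errs or the search aborts. This has probability at most $\tau/24+\tau/12\le\tau/6$.

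\emph{Leaves.} Suppose the leaves have height $h\ge1$. Let $U'=U_{j,k-1}$, and let $Y_0$ be its calibration. By induction and (F4),
\[
\EE|Y_0-U'|\le8\epsilon\tau,\qquad \EE(|Y_0-U'|-5\epsilon)_+\le\cE_{5\epsilon}(U')\le16\epsilon\tau\rho.
\]
Hence $\cE_\epsilon(Y_0)\le16\epsilon\tau$ and $\cE_{10\epsilon}(Y_0)\le32\epsilon\tau\rho$.

For the analysis only, clip $Y_0$ to $[V-10\epsilon,V+10\epsilon]$. This gives a variable $Y_1$ without atoms. Let $Y_2$ have law $F_h$ and be quantile-coupled with $Y_1$. Both $V$ and $Y_0$ have law $F_h$, so (F4) gives $|Y_2-Y_1|\le10\epsilon$ and $\EE|Y_2-Y_1|\le\EE|Y_0-Y_1|\le32\epsilon\tau\rho$. If $Y$ is the table value actually used, then
\[
|Y_2-V|\le20\epsilon,\qquad \cE_\epsilon(Y_2)\le32\epsilon\tau,\qquad \EE|Y-Y_2|\le65\epsilon\tau\rho.
\]
Let $Y^*$ be the full-width backup of $Y_2$. By Lemma~\ref{lma:damp}, it has the law of $V(s)$ and satisfies $\cE_\epsilon(Y^*)\le\epsilon\tau$. If the leaves are terminal, the same conclusions hold with $Y=Y_2=0$.

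\emph{The output.} The backup of $Y_2$ is within $20\epsilon$ of $V$ at every level. Its best actions therefore have gaps at most $40\epsilon$. Unless the search fails, the pruned backup of $Y_2$ thus equals $Y^*$. The pruned backup of $Y$ differs from it by at most the sum of $|Y-Y_2|$ over near leaves.

Clipping is $1$-Lipschitz and its range has length $6\epsilon$. It moves $Y^*$ by at most $(|Y^*-V|-\epsilon)_++(|c-V|-2\epsilon)_+$. Therefore
\[
\EE|U_{j,k}-Y^*|\le65G\epsilon\tau\rho+6\epsilon\cdot\frac\tau6+\epsilon\tau+8\epsilon\tau\rho\le3\epsilon\tau.
\]
This proves (iv) and (i).
\end{proof}

\subsection{Completing the Proof of Proposition~\ref{prop:critic}}

Take $j=k=\lceil\log_2(4/\alpha)\rceil$. By (i) and Markov's inequality, $U_{j,k}$ is an $\alpha$-critic. The abort limits along the chain of anchors bound its worst-case cost by $2^{O(j+k)}$. The recursion uses $O(j^2)$ pairs of indices, and table accuracy $w=\alpha^{O(1)}$ suffices. It remains to compute the tables.

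Fix a clipping level $T$ and an accuracy $\kappa$. Let $\hat F_0=F_0$. Let $\hat F_h$ be the empirical law of independent samples of $\max_a(\bar X_a-v_a)$. Here the $v_a$ are drawn from $\hat F_{h-1}$, and the $\bar X_a$ are drawn from $\phi_h$ and clipped to $[-T,T]$. All these laws are supported in $[-nT,nT]$. By (F5), polynomially many samples put every empirical distribution function in this subsection within $\kappa$ of its target, with probability at least $1-\delta$.

Clipping and sampling then add an $L^1$ error of at most $\xi=K/T+2nT\kappa$ per level. Let $e_h=\hat F_h-F_h$. The exact recursion is
\[
F_h(x)=\Bigl(1-\int\phi_h(x+v)F_{h-1}(v)\,dv\Bigr)^K.
\]
The function $\int\phi_h(\cdot+v)e_{h-1}(v)\,dv$ has $L^1$ and $L^\infty$ norms at most $\|e_{h-1}\|_1$. Taylor expansion therefore gives
\[
\|e_h+\cL_he_{h-1}\|_1\le K^2\|e_{h-1}\|_1^2+\xi.
\]
By Lemma~\ref{lma:operator} and induction, $\|e_h\|_1\le2C_1n\xi$, provided that $4K^2C_1^2n^2\xi\le1$.

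Build the tables in lexicographic order of their indices. For each index and height $h$, run the estimate on freshly simulated games, using the earlier tables. Its empirical law determines the rank to within $\kappa$. Let the table apply $\hat F_h^{-1}$ to this empirical rank. Since $\hat F_h^{-1}$ is monotone with range in $[-nT,nT]$, the $L^1$ error is at most $2C_1n\xi+4nT\kappa$. This is at most $w$ when $T$ and $1/\kappa$ are suitable polynomials in $n$ and $1/\alpha$. \qed

\section{Greedy Play Analysis}\label{sec:greedy}

\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
Let $\alpha=2^{-n^{1/5}}$, and call a state \emph{corrupt} if $\hat V=+\infty$ there. Corruption is independent of the rewards. With probability at least $1-Kn\alpha$, no child of a state on the optimal line is corrupt. This proves the first claim.

Put $c=1/(4K^2)$, $R=\lceil2n^{1/5}\rceil$, $g=c/(2R)$ and $d=\lfloor n/(R+2)\rfloor$. Call a state of height greater than $d$ \emph{dull} if the first $d$ moves of its optimal line lack either of the following:
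\begin{itemize}
\item a move by the opponent with margin at most $g$;
\item a move by the greedy player with margin above $c$.
\end{itemize}
The transfer operator for an optimal move with margin at most $c$ has norm at most $Kc$. Together with Lemma~\ref{lma:lines}(b), this shows that a state is dull with probability at most
\[
C_2e^{-c_2gd}+K(K^2c)^{\lfloor d/2\rfloor}=e^{-\Omega(n^{3/5})}.
\]
Now iterate Lemma~\ref{lma:lines}(a) with $\Delta=0$. The expected number of dull states reachable with at most $R$ suboptimal moves is at most
\[
(R+1)\bigl(C_1K(n+1)\bigr)^{R+1}e^{-\Omega(n^{3/5})}=o(1).
\]

Suppose there is none. Follow the optimal line to the opponent's first margin of at most $g$, and branch along the two best actions. Do this $R$ times on every branch. Then continue optimally to a state of the greedy player with margin above $c$. We obtain an antichain of $2^R$ targets whose children are nonterminal.

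Since $\alpha2^R\to\infty$, with probability $1-o(1)$ some target has its best child corrupt and its other children intact. Choose the first such target. The earlier decisions on its line involve at most $Kn$ other states, and with probability $1-o(1)$ none of them is corrupt. The opponent can then steer to the target at a total cost of at most $Rg=c/2$. The greedy player loses more than $c$ there, and the opponent plays optimally afterward. The net loss exceeds $c/2=1/(8K^2)$.
\end{proof}

\section{Auxiliary Lemmas}\label{sec:aux}

We use the following published facts.
\begin{itemize}
\item[(F1)] Products and convolutions of log-concave functions are log-concave. So is the distribution function of a log-concave density \cite{prekopa}.
\item[(F2)] Let $f$ be a log-concave density on $\mathbb R$ with distribution function $F$ and standard deviation $\varsigma$. Then $f\le1/\varsigma$ \cite{lovasz}, and $f\ge\min(F,1-F)/(\sqrt3\,\varsigma)$ \cite{bobkov}.
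\item[(F3)] For $K\ge2$, the map $\Psi(p)=(1-(1-p)^K)^K$ has a unique fixed point $p^*\in(0,1)$. It satisfies $\Psi(p)<p$ on $(0,p^*)$ and $\Psi(p)>p$ on $(p^*,1)$ \cite{pearl}.
\item[(F4)] Among couplings of two integrable laws on $\mathbb R$, the quantile coupling minimizes $\EE(|Y-Y'|-t)_+$ for every $t\ge0$. For $t=0$ the minimum is $d_1(Y,Y')=\|F_Y-F_{Y'}\|_1$ \cite[Section 2.2]{villani}.
\item[(F5)] The empirical distribution function of $p$ independent samples is uniformly within $\kappa$ of the true one, except with probability at most $2e^{-2p\kappa^2}$ \cite{massart}.
\end{itemize}

\end{document}
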